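# A DIRECT PROOF OF STRONG CONVERGENCE OF AN ITERATIVE ALGORITHM FOR VARIATIONAL INEQUALITIES AND FIXED POINT PROBLEMS IN UNIFORMLY CONVEX AND $q$-UNIFORMLY SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Jeong's strong convergence theorem for a Halpern-type algorithm built from a nonexpansive mapping and a strict pseudo-contraction in a uniformly convex and $q$-uniformly smooth Banach space. The limit is found by minimizing one convex function, formed from weighted means of powers of the distances to the iterates. The proof needs neither the implicit path nor Reich's theorem on its convergence, and it uses no Banach limits. It also constructs the sunny nonexpansive retraction that describes the limit.

*Mathematics Subject Classification:* 47H09, 47J20, 47J25.

*Key words and phrases:* Halpern iteration, strict pseudo-contraction, asymptotic center, sunny nonexpansive retraction.

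## 1. Introduction

In what follows $E$ is a real Banach space with dual $E^*$, $C$ is a nonempty closed convex subset of $E$, and $\operatorname{Fix}(T)$ is the fixed point set of a mapping $T$. The space $E$ is *uniformly convex* if to every $\varepsilon>0$ there corresponds $\theta>0$ such that $\|a+b\|\le 2(1-\theta)$ whenever $\|a\|,\|b\|\le1$ and $\|a-b\|\ge\varepsilon$. For $q>1$, it is *$q$-uniformly smooth* if its modulus of smoothness is bounded by a constant multiple of $t^q$. In the latter case each $a\in E$ determines a unique $J_q(a)\in E^*$ with
$$\langle a,J_q(a)\rangle=\|a\|^q,\qquad \|J_q(a)\|=\|a\|^{q-1}.$$
The mapping $J_q$ is odd. The normalized duality mapping $J$ is defined in the same way with exponent $2$.

A mapping is *nonexpansive* if it is $1$-Lipschitz. For $k>0$, we call $S:C\to C$ a *$k$-strict pseudo-contraction* if $A=I-S$ satisfies
$$\langle Ax-Ay,J_q(x-y)\rangle\ge k\|Ax-Ay\|^q,\qquad x,y\in C. \tag{1.1}$$

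For a nonexpansive $W:C\to C$ and $u\in C$, the iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)Wx_n$ goes back to Halpern [8]. Its analysis in Banach spaces usually rests on a theorem of Reich [14]: if $E$ is uniformly smooth and $W$ has a fixed point, then the implicit path
$$z_t=tu+(1-t)Wz_t$$
converges strongly as $t\downarrow0$. Shioji and Takahashi [16] argue in this way, as do Chidume and Chidume [5] and Suzuki [18] for averaged mappings.

Jeong [9] proved strong convergence of an algorithm for a system of variational inequalities and a fixed point problem in uniformly convex and $q$-uniformly smooth spaces. That algorithm has the form
$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nWx_n. \tag{1.2}$$
The proof in [9] obtains $x_n-Wx_n\to0$ from a lemma of Suzuki [17] and takes the candidate limit $p$ from Reich's theorem. It then interchanges the limits in $t$ and $n$ to get $\limsup_n\langle u-p,J(x_n-p)\rangle\le0$, and concludes with a lemma on recursive inequalities.

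The closest alternative is the approach through strongly nonexpansive mappings of Saejung [15] and of Aoyama and Toyoda [1], which covers wider classes of spaces and mappings. In [1], Maingé's lemma [12] takes the place of Suzuki's, but Reich's theorem and the passage from $z_t$ to $x_n$ remain. Reich's theorem needs a proof of its own. The one by Morales [13], reviewed by Kohlenbach and Sipoş [11, Section 3], minimizes an asymptotic distance to the path, extracts convergent subsequences, and shows that their limits agree.

The purpose of this paper is to prove Jeong's theorem without the path. We apply the minimization to the iterates themselves, averaged with the weights that the coefficients $\alpha_n$ generate. With these weights an induction gives inequality (3.6) below, and this inequality forces the whole sequence to converge to the minimizer. Thus one convergence argument replaces two, and no interchange of limits or comparison of subsequences is needed.

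Inequality (3.6), used together with the weighted minimization, is the part of the proof that we have not found in earlier work. The other ideas are classical. The minimizer is a weighted version of Edelstein's asymptotic center [6], and moving it towards $u$ is the device of [13, 14]. The weights are those obtained by unwinding the usual recursive inequality, as in Xu [20]. Means also occur in the work of Kohlenbach and Leuştean [10], who replace the Banach limits of [16] by Cesàro means while keeping the path.

## 2. Preliminaries

From now on $E$ is uniformly convex and $q$-uniformly smooth.

**Definition 2.1.** Let $K\subset C$. A mapping $Q:C\to K$ is a *retraction* if it fixes every point of $K$. It is *sunny* if $Q(Qx+t(x-Qx))=Qx$ whenever $x\in C$, $t\ge0$ and $Qx+t(x-Qx)\in C$.

Given a $k$-strict pseudo-contraction $S$ and $\lambda,\mu>0$, the problem studied in [9] is to find $(x^*,y^*)\in C\times C$ with
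$$\begin{cases}\langle\lambda(I-S)y^*+x^*-y^*,\,J(x-x^*)\rangle\ge0,& x\in C,\\ \langle\mu(I-S)x^*+y^*-x^*,\,J(x-x^*)\rangle\ge0,& x\in C.\end{cases} \tag{2.1}$$
The second line is more commonly written with $J(x-y^*)$. Our proofs apply to both versions.

We take two standard facts from the geometry of Banach spaces. First, $E$ is reflexive, so a continuous convex function on $C$ that tends to infinity with the norm attains its minimum. Second, there is a constant $c_q>0$ such that
$$0\le\|a+h\|^q-\|a\|^q-q\langle h,J_q(a)\rangle\le c_q\|h\|^q,\qquad a,h\in E. \tag{2.2}$$
The lower bound follows from Young's inequality. The upper bound is Xu's characterization of $q$-uniform smoothness [19], and it defines the constant $c_q$ in the hypotheses of Jeong's theorem.

By (2.2), for fixed $h$ the function $a\mapsto\langle h,J_q(a)\rangle$ is the uniform limit of $(\|a+th\|^q-\|a\|^q)/(qt)$ as $t\downarrow0$. In particular, it is continuous.

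We also need two elementary lemmas. The first restates uniform convexity (compare Groetsch [7]).

**Lemma 2.1.** *Given $R,\varepsilon>0$, there is $\eta>0$ such that*
$$\|\beta a+\gamma b\|\le(\beta+\gamma)\max\{\|a\|,\|b\|\}-\eta\min\{\beta,\gamma\}$$
*whenever $\|a\|,\|b\|\le R$, $\|a-b\|\ge\varepsilon$ and $\beta,\gamma\ge0$.*

*Proof.* Put $r=\max\{\|a\|,\|b\|\}$, so that $\varepsilon/2\le r\le R$. If $\theta$ corresponds to $\varepsilon/R$ in the definition of uniform convexity, then $\|a+b\|\le2r(1-\theta)\le2r-\varepsilon\theta$. Take $\eta=\varepsilon\theta$. If, say, $\beta\le\gamma$, apply the triangle inequality to $\beta a+\gamma b=\beta(a+b)+(\gamma-\beta)b$. ∎

Let $\{\alpha_n\}\subset[0,1]$. Define the means of a real sequence $\{t_i\}$ by
$$M_1[t_i]=t_1,\qquad M_{n+1}[t_i]=(1-\alpha_n)M_n[t_i]+\alpha_nt_{n+1}. \tag{2.3}$$
Thus $M_n[t_i]$ is a convex combination of $t_1,\dots,t_n$ whose weights depend only on $\{\alpha_n\}$.

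**Lemma 2.2.** *If $\sum_n\alpha_n=\infty$ and $\{t_i\}$ is bounded, then $\limsup_nM_n[t_i]\le\limsup_nt_n$. If moreover $t_n\to t$, then $M_n[t_i]\to t$.*

*Proof.* For $n>N$, the total weight of $t_1,\dots,t_N$ in $M_n[t_i]$ is $\prod_{j=N}^{n-1}(1-\alpha_j)$, which tends to $0$ as $n\to\infty$. Hence $\limsup_nM_n[t_i]\le\sup_{i>N}t_i$ for every $N$. For the second assertion, apply the first to $\{t_i\}$ and $\{-t_i\}$. ∎

## 3. Main results

The following is [9, Theorem 3.1], with slightly weaker hypotheses (see Remark 3.1).

**Theorem 3.1.** *Let $E$ be uniformly convex and $q$-uniformly smooth, let $C\subset E$ be nonempty, closed and convex, and let $Q_C$ be a sunny nonexpansive retraction of $E$ onto $C$. Let $S:C\to C$ be a $k$-strict pseudo-contraction and let $T:C\to C$ be nonexpansive. Fix $\delta\in(0,1)$ and $0<\lambda,\mu\le\min\{1,(qk/c_q)^{1/(q-1)}\}$. Put*
$$D=Q_C(I-\lambda(I-S))\,Q_C(I-\mu(I-S)),$$
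*and suppose that $F=\operatorname{Fix}(T)\cap\operatorname{Fix}(D)$ is nonempty. Let $\{\alpha_n\},\{\beta_n\},\{\gamma_n\}\subset[0,1]$ satisfy*

(H1) $\alpha_n+\beta_n+\gamma_n=1$ *for all $n$;*

(H2) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

(H3) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$.

*Define*
$$\begin{cases}x_1=u\in C,\\ y_n=Q_C(x_n-\mu(I-S)x_n),\\ x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n\big[\delta Tx_n+(1-\delta)Q_C(y_n-\lambda(I-S)y_n)\big].\end{cases} \tag{3.1}$$
*Then there is a unique sunny nonexpansive retraction $Q_F$ of $C$ onto $F$, and $\{x_n\}$ converges strongly to $\bar x=Q_Fu$. With $\bar y=Q_C(\bar x-\mu(I-S)\bar x)$, the pair $(\bar x,\bar y)$ solves (2.1).*

*Proof.* **(Step 1.)** *Reduction to one nonexpansive mapping.*

This step is standard; compare Browder and Petryshyn [2] and Bruck [3]. Put $A=I-S$ and $S_t=I-tA$. By (2.2) and (1.1), for $t>0$ and $x,y\in C$,
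$$\|S_tx-S_ty\|^q\le\|x-y\|^q-t(qk-c_qt^{q-1})\|Ax-Ay\|^q. \tag{3.2}$$
So $S_\lambda$ and $S_\mu$ are nonexpansive. They map $C$ into $C$ because $\lambda,\mu\le1$, and therefore $D=S_\lambda S_\mu$. Thus (3.1) is the iteration (1.2) for the nonexpansive mapping
$$W=\delta T+(1-\delta)D:C\to C.$$

Clearly $F\subset\operatorname{Fix}(W)$. Conversely, let $Wx=x$ and take $v\in F$. The vectors $Tx-v$ and $Dx-v$ have norm at most $\|x-v\|$, and their combination with weights $\delta$ and $1-\delta$ is $x-v$. By Lemma 2.1 they coincide, so $Tx=Dx=x$. Hence $\operatorname{Fix}(W)=F$.

If $\bar x\in F$, then $\bar y=S_\mu\bar x$ and $\bar x=S_\lambda\bar y$, that is,
$$\mu A\bar x+\bar y-\bar x=0,\qquad \lambda A\bar y+\bar x-\bar y=0.$$
So $(\bar x,\bar y)$ solves (2.1). It remains to construct $Q_F$ and prove that $x_n\to Q_Fu$.

**(Step 2.)** *The sequence $\{x_n\}$ is bounded and $d_n:=\|x_n-Wx_n\|\to0$.*

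For every $v\in F$,
$$\|x_{n+1}-v-\alpha_n(u-v)\|=\|\beta_n(x_n-v)+\gamma_n(Wx_n-v)\|\le(1-\alpha_n)\|x_n-v\|. \tag{3.3}$$
By induction, $\|Wx_n-v\|\le\|x_n-v\|\le\|u-v\|$. Fix $v\in F$ and $R>2\|u-v\|$. Then
$$\begin{aligned}d_{n+1}&\le\|x_{n+1}-Wx_n\|+\|x_n-x_{n+1}\|\\&\le(R\alpha_n+\beta_nd_n)+(R\alpha_n+\gamma_nd_n)\le d_n+2R\alpha_n.\end{aligned} \tag{3.4}$$

Let $\varepsilon>0$. Both $\beta_n$ and $\gamma_n$ are eventually bounded away from $0$, and $\alpha_n\to0$. Lemma 2.1, applied to the middle term of (3.3), therefore gives $\kappa>0$ such that for all large $n$,
$$d_n\ge\varepsilon\quad\Longrightarrow\quad\|x_{n+1}-v\|\le\|x_n-v\|-\kappa.$$
Fix an integer $m>R/\kappa$. Such a decrease cannot occur $m$ times in a row. So for every large $N$ some $n\in\{N-m,\dots,N-1\}$ has $d_n<\varepsilon$, and (3.4) gives
$$d_N\le\varepsilon+2R(\alpha_{N-m}+\dots+\alpha_{N-1}).$$
Hence $\limsup_Nd_N\le\varepsilon$, as required.

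**(Step 3.)** *Choice of a point $p\in F$.*

Using the means (2.3), define
$$\varphi_n(z)=M_n\big[\|x_i-z\|^q\big],\qquad\varphi(z)=\limsup_{n\to\infty}\varphi_n(z),\qquad z\in C. \tag{3.5}$$
The function $\varphi$ is convex. Since $\{x_n\}$ is bounded, $\varphi$ is finite, is Lipschitz on bounded sets, and tends to infinity with $\|z\|$. Let $p$ minimize $\varphi$ over $C$.

Suppose that $Wp\ne p$, and put $z=(p+Wp)/2\in C$. We have $\|x_n-Wp\|\le\|x_n-p\|+d_n$. Lemma 2.1, applied to $x_n-p$ and $x_n-Wp$, gives $\eta>0$ such that
$$\|x_n-z\|\le\|x_n-p\|+d_n-\eta/2\qquad\text{for all }n.$$
For large $n$ we have $d_n\le\eta/4$, and hence $\|x_n-z\|^q+(\eta/4)^q\le\|x_n-p\|^q$. Lemma 2.2 now yields $\varphi(z)\le\varphi(p)-(\eta/4)^q$, a contradiction. Thus $p\in F$.

**(Step 4.)** *For every $v\in F$ and $n\ge1$,*
$$\|x_n-v\|^q+(q-1)\varphi_n(v)\le q\,M_n\big[\langle u-v,J_q(x_i-v)\rangle\big]. \tag{3.6}$$

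Write $a_n=\|x_n-v\|^q$ and $b_n=\langle u-v,J_q(x_n-v)\rangle$. Apply the functional $J_q(x_{n+1}-v)$ to the vector on the left of (3.3), and use Young's inequality:
$$a_{n+1}-\alpha_nb_{n+1}\le(1-\alpha_n)\|x_n-v\|\,\|x_{n+1}-v\|^{q-1}\le(1-\alpha_n)\frac{a_n+(q-1)a_{n+1}}{q}.$$
This rearranges to
$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\big(qb_{n+1}-(q-1)a_{n+1}\big).$$
Since $x_1=u$, we also have $a_1=b_1=qb_1-(q-1)a_1$. Comparing with (2.3), we obtain $a_n\le M_n[qb_i-(q-1)a_i]$ by induction. This is (3.6).

**(Step 5.)** *$x_n\to p$.*

Let $0<s<1/q$, and put $p_s=p+s(u-p)\in C$ and $L=c_q\|u-p\|^q$. By (2.2),
$$\|x_i-p_s\|^q\le\|x_i-p\|^q-qs\langle u-p,J_q(x_i-p)\rangle+Ls^q.$$
Apply $M_n$ and use (3.6) with $v=p$:
$$\varphi_n(p_s)+s\|x_n-p\|^q\le\big(1-(q-1)s\big)\varphi_n(p)+Ls^q. \tag{3.7}$$
Drop the second term on the left and take upper limits. Since $p$ is a minimizer,
$$\varphi(p)\le\varphi(p_s)\le\big(1-(q-1)s\big)\varphi(p)+Ls^q.$$
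So $(q-1)\varphi(p)\le Ls^{q-1}$, and letting $s\downarrow0$ gives $\varphi(p)=0$.

Now drop the first term on the left of (3.7) instead. We get $\limsup_n\|x_n-p\|^q\le Ls^{q-1}$, and letting $s\downarrow0$ gives $x_n\to p$.

**(Step 6.)** *The mapping $Q_F:u\mapsto p$ is the unique sunny nonexpansive retraction of $C$ onto $F$.*

Let $n\to\infty$ in (3.6). Lemma 2.2 and the continuity noted after (2.2) give $\|p-v\|^q\le\langle u-v,J_q(p-v)\rangle$, that is,
$$\langle u-p,J_q(p-v)\rangle\ge0,\qquad v\in F. \tag{3.8}$$
This is the familiar characterization of the retraction (see Bruck [4]); we include the verification.

Suppose that $(u,p)$ and $(u',p')$ in $C\times F$ both satisfy (3.8). Taking $v=p'$ and $v=p$, respectively, and adding, we get
$$\|p-p'\|^q\le\langle u-u',J_q(p-p')\rangle,$$
so $\|p-p'\|\le\|u-u'\|$. Thus $Q_F$ is nonexpansive, and $Q_Fu$ is the only solution $p\in F$ of (3.8). If $u\in F$, then $p=u$ is a solution, so $Q_F$ is a retraction. Replacing $u$ by $p+t(u-p)\in C$ with $t\ge0$ preserves (3.8), so $Q_F$ is sunny.

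Finally, let $Q$ be any sunny nonexpansive retraction of $C$ onto $F$, and put $p'=Qu$. For $v\in F$ and $0<t\le1$,
$$\|p'-v\|=\|Q(p'+t(u-p'))-Qv\|\le\|p'-v+t(u-p')\|.$$
Raise this to the power $q$, apply (2.2), cancel $\|p'-v\|^q$, divide by $t$ and let $t\downarrow0$. It follows that $p'$ solves (3.8). Hence $Q=Q_F$. ∎

**Remark 3.1.** The statement in [9] also assumes $\operatorname{Fix}(S)\ne\emptyset$ and strict upper bounds on $\lambda$ and $\mu$. Neither was needed above.

We have used the standard definition (1.1), with exponent $q$ on the right, on which the computation in [9] also relies. If that exponent is omitted, the condition forces $I-S$ to be locally constant, hence constant on $C$, and (1.1) holds anyway.

**Remark 3.2.** Steps 2–6 apply to (1.2), with $x_1=u$ and (H1)–(H3), for every nonexpansive $W:C\to C$ with $F=\operatorname{Fix}(W)\neq\emptyset$. Condition (H3) is used only to prove $d_n\to0$.

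## 4. Applications

The Hilbert space result [9, Theorem 4.1] allows $\lambda,\mu\in(0,2k)$. These numbers may exceed $1$, so the projections in the algorithm cannot simply be omitted. The same proof covers this case.

**Theorem 4.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space, with metric projection $P_C$. Let $S:C\to C$ be a $k$-strict pseudo-contraction that has a fixed point, and let $T:C\to C$ be nonexpansive. Let $\delta\in(0,1)$ and $\lambda,\mu\in(0,2k)$. Define $D$, $F$ and $\{x_n\}$ as in Theorem 3.1 with $Q_C=P_C$, and assume (H1)–(H3) and $F\ne\emptyset$. Then $\{x_n\}$ converges strongly to $\bar x=P_Fu$. With $\bar y=P_C(\bar x-\mu(I-S)\bar x)$, the pair $(\bar x,\bar y)$ solves (2.1) with $J=I$.*

*Proof.* Here $q=2$ and $c_2=1$. By (3.2), $D=P_CS_\lambda P_CS_\mu$ is nonexpansive. As in Step 1, $W=\delta T+(1-\delta)D$ has fixed point set $F$. By Remark 3.2, $\{x_n\}$ converges to the solution $\bar x\in F$ of (3.8), which is $P_Fu$.

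Take $w\in\operatorname{Fix}(S)$. The nonexpansive mapping $P_CS_\lambda P_C$ fixes $w$ and sends $S_\mu\bar x$ to $\bar x$. Together with (3.2), this gives
$$\|\bar x-w\|^2\le\|S_\mu\bar x-w\|^2\le\|\bar x-w\|^2-\mu(2k-\mu)\|\bar x-S\bar x\|^2.$$
Hence $S\bar x=\bar x$ and $\bar y=\bar x$, and both left-hand sides in (2.1) vanish. ∎

A nonexpansive mapping in a Hilbert space satisfies (1.1) with $k=1/2$, so this includes [9, Theorem 4.2], with $\lambda,\mu\in(0,1)$.

## References

[1] K. Aoyama and M. Toyoda, *Approximation of common fixed points of strongly nonexpansive sequences in a Banach space*, arXiv:1804.10757.

[2] F. E. Browder and W. V. Petryshyn, *Construction of fixed points of nonlinear mappings in Hilbert space*, J. Math. Anal. Appl. 20 (1967), 197–228.

[3] R. E. Bruck, *Properties of fixed-point sets of nonexpansive mappings in Banach spaces*, Trans. Amer. Math. Soc. 179 (1973), 251–262.

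[4] R. E. Bruck, *Nonexpansive projections on subsets of Banach spaces*, Pacific J. Math. 47 (1973), 341–355.

[5] C. E. Chidume and C. O. Chidume, *Iterative approximation of fixed points of nonexpansive mappings*, J. Math. Anal. Appl. 318 (2006), 288–295.

[6] M. Edelstein, *The construction of an asymptotic center with a fixed-point property*, Bull. Amer. Math. Soc. 78 (1972), 206–208.

[7] C. W. Groetsch, *A note on segmenting Mann iterates*, J. Math. Anal. Appl. 40 (1972), 369–372.

[8] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. 73 (1967), 957–961.

[9] J. U. Jeong, *Strong convergence of an iterative algorithm for systems of variational inequalities and fixed point problems in $q$-uniformly smooth Banach spaces*.

[10] U. Kohlenbach and L. Leuştean, *On the computational content of convergence proofs via Banach limits*, Philos. Trans. R. Soc. A 370 (2012), 3449–3463.

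[11] U. Kohlenbach and A. Sipoş, *The finitary content of sunny nonexpansive retractions*, arXiv:1812.04940.

[12] P.-E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal. 16 (2008), 899–912.

[13] C. H. Morales, *Strong convergence theorems for pseudo-contractive mappings in Banach space*, Houston J. Math. 16 (1990), 549–557.

[14] S. Reich, *Strong convergence theorems for resolvents of accretive operators in Banach spaces*, J. Math. Anal. Appl. 75 (1980), 287–292.

[15] S. Saejung, *Halpern's iteration in Banach spaces*, Nonlinear Anal. 73 (2010), 3431–3439.

[16] N. Shioji and W. Takahashi, *Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces*, Proc. Amer. Math. Soc. 125 (1997), 3641–3645.

[17] T. Suzuki, *Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals*, J. Math. Anal. Appl. 305 (2005), 227–239.

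[18] T. Suzuki, *A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings*, Proc. Amer. Math. Soc. 135 (2007), 99–106.

[19] H.-K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal. 16 (1991), 1127–1138.

[20] H.-K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc. (2) 66 (2002), 240–256.
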